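# XPI: A Cross-Point Parity Index with o(d) Bits per Point for Point-to-Hyperplane Distances in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for point-to-hyperplane nearest neighbor search such as MQH keep a code for each of $n$ points in $\mathbb R^d$, prune with the codes, and fetch the $\beta n$ surviving vectors. We ask how small the index can be. If pruning depends only on the index and the query, uniform data requires $\Omega(d)$ bits per point, for any constant error rate $\epsilon$ and constant $\beta<1-\epsilon$. We show that this barrier falls when the fetched vectors also help to decode the others.

For $\log n\le d\le(\log n)^{O(1)}$ and $\beta\ge1/\log d$, we construct an index of $d^{1+o(1)}/\sqrt{\log n}$ bits per point. For every dataset in the unit ball and every hyperplane, it deterministically yields all $n$ distances within $1/\mathrm{poly}(d)$ after $\beta n$ fetches. For $\log n\le d\le(\log n)^{1+o(1)}$ and $1/d\le\beta\le1/2$, a second construction uses $d^{o(1)}/\beta$ bits per point. This is optimal up to $d^{o(1)}$ among deterministic schemes for the same task. The results are asymptotic, and they save memory and data access rather than arithmetic.

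## 1 INTRODUCTION

*Point-to-hyperplane nearest neighbor search* (P2HNNS) asks for the data points closest to a query hyperplane. It is the selection step of margin-based active learning. The MQH scheme of Lu, Ishikawa and Xiao [1] gives every point quantization codes and hashing codes. A query reads part of these codes, prunes with a probability guarantee, and fetches the $\beta n$ surviving vectors to compute their exact distances. This invites a question: for a given $\beta$, how much of the index is really needed?

There is a natural answer. A random unit vector lies at distance about $1/\sqrt d$ from a hyperplane through the origin, and estimating inner products to that accuracy takes $\Omega(d)$ bits [2]. Theorem 3 turns this into a lower bound for pruning, whatever codebooks are learned.

However, that answer rests on a feature common to filter-and-rerank methods: a fetched vector is used for one inner product and then discarded. It could also be multiplied by queries that were *not* asked. Such products cancel unwanted terms in stored sums that run across many points, so one stored number can serve many queries. We call the resulting structure XPI (**Cross**-Point **P**arity **I**ndex).

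Formally, the dataset consists of $n$ points in the unit ball of $\mathbb R^d$. The distance to the hyperplane $H$ with unit normal $q$ and offset $b$ is

$$s_H(x)=|\langle x,q\rangle-b|. \tag{1}$$

The query algorithm may read the index freely, and a *fetch* returns one whole data point. Logarithms are binary. Our contributions are as follows.

(1) For $\log n\le d\le(\log n)^C$ with $C$ fixed, we compute all distances within $d^{-c}$, for any fixed $c$, after $\beta n$ fetches (Theorem 1). The number of index bits per point is

$$\frac{d^{1+o(1)}}{\sqrt{\log n}}\quad\text{if }\beta\ge\frac1{\log d},\qquad\text{or}\qquad\frac{d^{2+o(1)}}{\beta\log^2n}\quad\text{if }\beta\ge\frac1d.$$

The first bound is at most $d^{1-1/(2C)+o(1)}$, polynomially below the barrier. Exact top-$k$ search follows by also fetching the top $k$ points and their near-ties.

(2) For binary codes of length $m\ge\log n$, adding $o(m)$ bits per point lets us compute all collision numbers exactly while reading $m/(\log n)^{1-o(1)}$ bits per point (Theorem 2).

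(3) Any deterministic scheme that computes all distances with error below $1/(2d)$ and $\beta\le1/2$ needs $\Omega(\min\{d,1/\beta\})$ bits per point. It needs $\Omega(d)$ if $n\le d/2$ (Theorem 4). The first bound matches (1) up to $d^{o(1)}$ when $d=(\log n)^{1+o(1)}$.

Sec. 2 reviews earlier work. Sec. 3 treats one block of coordinates, and Sec. 4 contains the main construction. Sec. 5 derives the algorithms, and Sec. 6 proves the lower bounds.

**Table 1: Some notations**

| Notation | Explanation |
|---|---|
| $\beta$ | The fraction of points fetched |
| $X,\ u$ | The $n\times m$ code matrix and the binary query |
| $B,\ M$ | The block length and the number of blocks |
| $y_j(z,v)$ | The product of block $j$ of row $z$ with $v\in\{0,1\}^B$ |
| $n_0$ | The number of rows encoded together |

## 2 RELATED WORK

### 2.1 P2HNNS and Filters

A *filter* consists of an index, computed from the whole dataset and shared random coins, and a rule that selects candidates from the index, the coins and $H$ alone. It has *error rate* $\epsilon$ if, whenever exactly one data point lies on $H$, that point is selected with probability at least $1-\epsilon$. Its *passing ratio* is the expected fraction selected when the points and $q$ are independent and uniform on the unit sphere and $b=0$.

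Hyperplane hashing [3, 4] and the collision test of MQH at a fixed threshold are filters. So is candidate selection by a quantizer such as RaBitQ [5]. Alon and Klartag [2] determined the optimal sketch length for inner products up to a constant factor. Recent work studies query-dependent reading of a single vector's code [6]. McCauley [7] uses access to the data points, through function inversion, to shrink LSH tables for point queries.

### 2.2 Existing Coded Solutions

Cancelling terms with side information is the idea of coded caching, due to Maddah-Ali and Niesen [8]. Zigzag codes [9] use it to rebuild a column from a fraction of the rows. Coded caching is linked to induced matchings in [10]. Our Lemmas 1 and 2 are a product form of the induced-matching construction of Fischer et al. [11] and Goel, Kapralov and Khanna [12], and we do not claim them as new. They serve fewer queries than there are rows. Our main step serves $2^m$ queries with $m$ far above $\log n$. It uses Reed–Muller locally decodable codes [13] and reconstruction by an OR, as in visual secret sharing [14].

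For matrix-vector products, the Four Russians method saves a logarithmic factor in reads at a polynomial cost in space [15]. Covering codes trade access against redundancy for each vector separately [16]. Chakraborty, Kamma and Larsen [17] give succinct structures over the Boolean semiring and lower bounds over $\mathbb F_2$. Natarajan Ramamoorthy and Rashtchian [18] ask whether, in linear space, vector-matrix-vector products over $\mathbb F_2$ need a number of probes linear in the matrix size. Theorem 2 shows that they do not, even with one-bit cells.

## 3 PARITIES FOR A SINGLE BLOCK

We first reduce (1) to an integer problem. Fix $c>0$ and let $Q=2^\kappa$ be the least power of two with $Q\ge2d^{c+1/2}$. Round the coordinates of $Qx$ and $Qq$ toward zero to get integer vectors $\bar x,\bar q$. Then

$$\left|\langle\bar x,\bar q\rangle/Q^2-\langle x,q\rangle\right|\le2\sqrt d/Q\le d^{-c}. \tag{2}$$

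Give $x$ a row with the entries $\pm2^s\bar x_i$, for $i\in[d]$ and $0\le s\le\kappa$. The signs and binary digits of $\bar q$ select entries of this row whose sum is $\langle\bar x,\bar q\rangle$.

It therefore suffices to compute $Xu$, where $u\in\{0,1\}^m$ and $X$ is an $n\times m$ integer matrix with entries of absolute value at most $U$. Here $m=O(d\log d)$ and $U=Q^2$. Fetching a point reveals its row. The lemmas below hold for all $m$ and $U\ge1$.

Split the columns into $M=\lceil m/B\rceil$ blocks of length $B$, and the rows into groups of $n_0$, padding with zeros. All groups are treated alike, so consider one. Writing $u=(u_1,\dots,u_M)$, we have

$$(Xu)_z=\sum_jy_j(z,u_j).$$

Fix a prime $p$ with $2BU<p\le4BU$. Each $y_j(z,v)$ is determined by its residue modulo $p$. A *parity* is a sum of such values modulo $p$.

**A toy example.** Take three rows and three possible queries $v_1,v_2,v_3$, and store $y(1,v_1)+y(2,v_2)+y(3,v_3)$. Query $v_1$ fetches rows 2 and 3, cancels their terms, and learns $y(1,v_1)$. The other queries act symmetrically, so one number does the work of three. We need this effect with few fetched rows and many queries.

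From now on $r\ge4$ is an integer and $W=12rB$. We use the Chernoff bound in this form: a sum of independent indicators with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$.

**Lemma 1.** *There are sets $I_v\subseteq[4rW]$, one for each $v\in\{0,1\}^B$, with $|I_v|=W$ and $|I_v\cap I_{v'}|\le W/(2r)$ for $v\ne v'$.*

*Proof.* Split $[4rW]$ into $W$ segments of length $4r$ and pick a random element of each. The intersection with a fixed set of this form has mean size $W/(4r)=3B$. It exceeds $W/(2r)$ with probability at most $e^{-B}<2^{-B}$, so the sets can be chosen one after another. □

**Lemma 2.** *Let $\ell\ge1$ and $n_0=(rW)^{4rW\ell}$. For each block $j$ there are $r^\ell n_0$ parities, and for each $v$ a set $T_v$ of $(2/r)^\ell n_0$ rows, with the following property. The values $y_j(z,v)$ for all rows $z$ can be computed from $n_0$ of the parities and the entries of block $j$ in the rows $T_v$.*

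*Proof.* Name the rows by $\ell\times4rW$ arrays over $\mathbb Z_{rW}$. Let $D_v(z)\in\mathbb Z_{rW}^\ell$ be the sum of the columns of the array $z$ indexed by $I_v$, and put

$$T_v=\{z:D_v(z)\in[0,2W)^\ell\}.$$

This set has the stated size because $D_v$ is a surjective homomorphism. For $a\in\{0,\dots,r-1\}^\ell$, let $a_v$ be the array whose columns in $I_v$ equal $a$ and whose other columns vanish. For every array $\sigma$ and every $a$, store

$$\sum_{v'}y_j(\sigma+a_{v'},v')\bmod p.$$

Given $z$ and $v$, choose $a$ with $D_v(z)-Wa\in[0,W)^\ell$, and put $\sigma=z-a_v$. Then $D_v(\sigma)\in[0,W)^\ell$. For $v'\ne v$, adding $a_{v'}$ raises each coordinate of $D_v$ by at most $r|I_v\cap I_{v'}|\le W/2$. Hence $\sigma+a_{v'}\in T_v$. Every term of this parity except $y_j(z,v)$ is therefore known. □

## 4 ONE FETCHED SET FOR ALL BLOCKS

In Lemma 2 each block needs its own rows, so fetching whole points multiplies the cost by $M$. One could give each block its own part of the row name and add up the functions $D_{u_j}$, but that requires $\log n_0\ge m$. We instead build row names from positions in a locally decodable encoding of the query.

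A *$(t,M)$-code* on a finite set $\Omega$, with $t\ge2$, assigns a function $P_\mu:\Omega\to\mathbb F_2$ to each $\mu\in\{0,1\}^M$. For each $j\in[M]$ it also has a random tuple $(\omega_1,\dots,\omega_t)$ whose law does not depend on $\mu$. Each entry is uniform on $\Omega$, and always

$$P_\mu(\omega_1)+\dots+P_\mu(\omega_t)=\mu_j.$$

Distinct messages give distinct functions, so $|\Omega|\ge M$. The following construction is standard.

**Lemma 3.** *If $t\ge2$ is a power of two, there is a $(t,M)$-code with $\log|\Omega|\le t\lceil M^{1/(t-1)}\rceil\log t$.*

*Proof.* Put $h=(t-1)\lceil M^{1/(t-1)}\rceil$ and $\Omega=\mathbb F_t^h$. Since $\binom h{t-1}\ge M$, we can choose distinct sets $S_1,\dots,S_M\subseteq[h]$ of size $t-1$. Let

$$F_\mu(\omega)=\sum_j\mu_j\prod_{i\in S_j}\omega_i,\qquad P_\mu=\pi\circ F_\mu,$$

where $\pi:\mathbb F_t\to\mathbb F_2$ is $\mathbb F_2$-linear with $\pi(1)=1$. The tuple for $j$ is $(\omega+s\mathbf 1_{S_j})_{s\in\mathbb F_t}$ with $\omega$ uniform. On this line, $F_\mu$ is a polynomial in $s$ of degree at most $t-1$, and the coefficient of $s^{t-1}$ is $\mu_j$. Finally, $\sum_{s\in\mathbb F_t}s^e$ is $0$ for $0\le e<t-1$ and is $1$ for $e=t-1$. □

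Next we turn the sum into a test that asks whether a tuple meets a small set.

**Lemma 4.** *Given a $(t,M)$-code and $0<\gamma<1$, put $g=\lceil2^{t-1}\ln(1/\gamma)\rceil$, $\tau=t^g$ and $\Gamma=(\Omega\times\mathbb F_2)^g$. There are sets $A_\mu\subseteq\Gamma$ of density at most $\gamma$, and for each $j$ a random $\tau$-tuple over $\Gamma$, called a $j$-tuple, such that:*

1. *Its law does not depend on $\mu$, and each entry is uniform on $\Gamma$.*
2. *It always meets $A_\mu$ if $\mu_j=1$.*
3. *It meets $A_\mu$ with probability at most $\gamma$ if $\mu_j=0$.*

*Proof.* Call $(\omega,e)$ marked if $P_\mu(\omega)+e=1$. Let $A_\mu$ consist of the elements whose $g$ components are all marked. Its density is $2^{-g}\le\gamma$.

Pair the code's tuple for $j$ with an independent uniform vector $(e_1,\dots,e_t)$ of even weight. The marks of these $t$ pairs are uniform among the vectors of parity $\mu_j$. So some pair is marked with probability $1$ if $\mu_j=1$, and with probability $1-2^{1-t}$ otherwise.

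Take $g$ independent copies, and list all $t^g$ ways of choosing one pair from each copy. Every entry of the list is uniform. The list meets $A_\mu$ exactly when every copy has a marked pair, and $(1-2^{1-t})^g\le\gamma$. □

We now describe the construction. Let $B\ge2$ and

$$\gamma=\frac1{16r^2},\qquad N=\left\lceil8rW\tau^2\ln(4r^2WB)\right\rceil.$$

**Row names.** A *slot* is a pair $(i,s)\in[4rW]\times[r]$. It has $N$ *cells* $(i,s,\nu)$. A row name $z$ consists of a counter $z_0\in\mathbb Z_{rW}$ and a label $z_{i,s,\nu}\in\Gamma$ in every cell. Thus

$$n_0=rW|\Gamma|^{4r^2WN},\qquad\log n_0=O\!\left(B^2r^5\tau^2\log(rB)\log|\Gamma|\right). \tag{3}$$

**The fetched set.** Given $u$ and $i\in[4rW]$, let $A_i$ be the set $A_\mu$ for the message with $\mu_j=1$ exactly when $i\in I_{u_j}$. A cell $(i,s,\nu)$ is *lit* if its label lies in $A_i$. Define

$$D(z)=z_0+\#\{\text{lit cells of }z\}\bmod rW,\qquad T(u)=\{z:D(z)\in[-W,2W)\}.$$

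Intervals are read modulo $rW$. Because of the counter, $|T(u)|=3n_0/r$. Order the rows by their number of lit cells, breaking ties lexicographically with a fixed order on $\Gamma$.

**A random parity for block $j$.** Choose $a\in[r]$ and the counter uniformly. In each slot $(i,s)$ with $s\le a$, make one uniformly chosen cell *active* and give it a $j$-tuple. Give every other cell a uniform label. All choices are independent.

For each $v$, let $R_v$ be the set of rows obtained as follows. Each active cell with $i\in I_v$ takes any entry of its tuple, and each other active cell takes the first entry. The parity is

$$\sum_v\sum_{z\in R_v}y_j(z,v)\bmod p. \tag{4}$$

It does not depend on $u$. For a query $u$, we say that it *resolves* $z$ if $z$ is the greatest row of $R_{u_j}$ and $R_v\subseteq T(u)$ for all $v\ne u_j$.

**Lemma 5.** *Fix $u$ and $j$. All but at most $2n_0/B$ rows are resolved by a random parity with probability at least $1/(4rn_0)$.*

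*Proof.* Write $I=I_{u_j}$ and let $z^*$ be the greatest row of $R_{u_j}$. Condition on $a$, and write $\Pr_a$ for the conditional law. There are $aW$ active cells with $i\in I$. Each of their tuples meets $A_i$, so in each of these cells $z^*$ holds the greatest entry that lies in $A_i$.

*Step 1: the unwanted rows are fetched.* Call an active cell *stray* if $i\notin I$ and its tuple meets $A_i$, or if $i\in I$ and its first entry lies in $A_i$. There are at most $4r^2W$ active cells, and each is stray independently with probability at most $\gamma$. Their number $F$ has mean at most $W/4$, so

$$\Pr\nolimits_a[F\ge W/2]\le e^{-W/12}=e^{-rB}. \tag{5}$$

Suppose $F<W/2$, and let $D_0$ be the counter plus the number of lit inactive cells. Take $z\in R_v$ with $v\ne u_j$. Each lit active cell of $z$ is stray or has $i\in I\cap I_v$, and at most $aW/(2r)\le W/2$ active cells are of the second kind. In $z^*$, each lit active cell with $i\notin I$ is stray. Hence

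$$D(z)-D_0\in[0,W),\qquad D(z^*)-aW-D_0\in[0,W/2).$$

If also $D(z^*)-aW\in[0,W)$, then $D_0\in(-W/2,W)$. Every such $z$ then lies in $T(u)$, and the parity resolves $z^*$.

*Step 2: the greatest row is nearly uniform.* For $i\in I$, let $\phi_i$ be the density, relative to the uniform law on $\Gamma$, of the greatest entry of a $j$-tuple that lies in $A_i$. It has mean $1$. It is at most $\tau$, since each of the $\tau$ entries is uniform. The counter and the slots of $z^*$ are independent, and the slots outside $I\times[a]$ are uniform. Therefore

$$n_0\Pr\nolimits_a[z^*=z]=\prod_{(i,s)\in I\times[a]}V_{i,s},\qquad V_{i,s}=\frac1N\sum_{\nu=1}^N\phi_i(z_{i,s,\nu}).$$

There are at most $rW$ factors. For a uniform row $z$, Hoeffding's inequality gives

$$\Pr\left[\max|V_{i,s}-1|>\frac1{4\sqrt{rW}}\right]\le2rWe^{-N/(8rW\tau^2)}\le\frac1{2rB},$$

$$\Pr\left[\sum(V_{i,s}-1)<-\frac12\right]\le e^{-N/(2rW\tau^2)}\le\frac1{2rB}.$$

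We have $\ln V\ge(V-1)-(V-1)^2$ for $V\ge1/2$. So outside these two events the product is at least $e^{-1/2-1/16}>1/2$.

*Step 3: combining the estimates.* By (5) and Markov's inequality, the fraction of rows with $\Pr_a[z^*=z,\ F\ge W/2]>1/(4n_0)$ is at most $4e^{-rB}\le1/(rB)$. Discard these rows and the exceptional rows of Step 2, for all $r$ values of $a$. At most $2n_0/B$ rows are discarded.

For a remaining row $z$, take the $a\in[r]$ with $D(z)-aW\in[0,W)$. This value is drawn with probability $1/r$, and $\Pr_a[z^*=z,\ F<W/2]\ge1/(4n_0)$. By Step 1, the parity resolves $z$ on this event. □

**Lemma 6.** *With $n_0$ as in (3), there is a linear index of $O(n_0Mr\log B)$ residues modulo $p$ such that, for every $X$ and $u$, the product $Xu$ can be computed from the index and the rows in $T(u)$.*

*Proof.* Draw $\lceil4r\ln B\rceil n_0$ independent parities for each block. Fix $u$ and $j$. By Lemma 5, the expected number of rows resolved by none of them is at most $2n_0/B+n_0/B$.

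A parity resolves at most one row, so changing it changes this number by at most one. By McDiarmid's inequality [19], the number exceeds $4n_0/B$ with probability at most $\exp(-n_0/(2rB^3))$. Since

$$n_0\ge(2M)^{12rB}\ge8rB^4M, \tag{6}$$

this probability is at most $e^{-4BM}$. There are only $M2^{BM}$ pairs $(u,j)$. We can therefore fix parities that leave at most $4n_0/B$ rows unresolved for every pair.

Consider the unknown vector $Y=(y_j(z,u_j))_z\in\mathbb F_p^{n_0}$. If a parity resolves $z$, its terms with $v\ne u_j$ come from fetched rows. Subtracting them from (4) gives a linear equation in $Y$ whose greatest row is $z$, with coefficient $1$. One such equation for each resolved row forms a triangular system. Its kernel $K_{u,j}$ has dimension at most $4n_0/B$ and does not depend on $X$.

Let $\Psi$ be a uniform $\lfloor5n_0/B\rfloor\times n_0$ matrix over $\mathbb F_p$. It fails to be injective on $K_{u,j}$ with probability at most $2^{1-n_0/B}$. By (6) and a union bound, some $\Psi$ is injective on all these kernels.

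Store the parities and $\Psi X\bmod p$. The latter adds at most $5n_0M$ residues. Multiplying block $j$ of $\Psi X$ by $u_j$ gives $\Psi Y$, which together with the triangular system determines $Y$. Lift $Y$ to the integers and sum over $j$. □

## 5 DISCUSSION

### 5.1 Implementation and Algorithm

The choice of parities and of $\Psi$ does not depend on the data. It is made once and shared by all groups.

**Algorithm 1: The Indexing of XPI**

1. Form the matrix $X$ of Sec. 3 and split its rows into groups of $n_0$.
2. For each group, store the residues of Lemma 6 (variant a), or the parities of Lemma 2 for every block (variant b).
3. Discard $X$.

**Algorithm 2: The Query Phase of XPI**

1. Form $u$ from $q$.
2. In each group, fetch $T(u)$ (variant a) or $\bigcup_jT_{u_j}$ (variant b), and recompute those rows.
3. Decode $Xu$ and return $|(Xu)_z/Q^2-b|$ for every point $z$.

**Theorem 1.** *Fix $C\ge1$ and $c>0$, and let $n\to\infty$ with $\log n\le d\le(\log n)^C$. For every dataset in the unit ball and every hyperplane, Algorithm 2 deterministically returns all $n$ distances within $d^{-c}$. It fetches at most $\beta n$ points, chosen from the hyperplane alone. Including the shared tables, the index has*

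*(a) $d^{1+o(1)}/\sqrt{\log n}$ bits per point, if $1/\log d\le\beta\le1$;*

*(b) $d^{2+o(1)}/(\beta\log^2n)$ bits per point, if $1/d\le\beta\le1$.*

*Proof.* The accuracy follows from (2). In both cases we will have $B\le d$, so a residue takes $O(\log d)$ bits. We will also have $n_0=n^{o(1)}$. Padding then at most doubles the number of rows, and the shared tables take $(n_0d)^{O(1)}=o(n)$ bits.

(a) Take $r=\lceil6/\beta\rceil=O(\log d)$, so that at most $(3/r)\cdot2n\le\beta n$ points are fetched. Let $t$ be the largest power of two not exceeding $\frac12\log\log d$. Then $g=O(\sqrt{\log d}\,\log\log d)$, and so $\tau=t^g=d^{o(1)}$. Since $t\to\infty$ and $M\le m$, Lemma 3 gives $\log|\Gamma|=d^{o(1)}$.

By (3), $\log n_0\le B^2d^{o(1)}$ uniformly in $2\le B\le d$. We can thus choose $B=\sqrt{\log n}/d^{o(1)}$ with $\log n_0\le\log n/\log d$. Here $B\ge2$ for large $n$, because $\log n\ge d^{1/C}$. Lemma 6 uses $O(Mr\log B)=d^{1+o(1)}/\sqrt{\log n}$ residues per point.

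(b) Put

$$\lambda=\log n,\qquad r=2^{\lceil\sqrt{\log\lambda}\,\rceil},\qquad B=\lfloor\lambda/r^3\rfloor. \tag{7}$$

Then $M=d^{1+o(1)}/\lambda$. Let $\ell$ be least with $(2/r)^\ell\le\beta/(2M)$, so that at most $\beta n$ points are fetched. Since $M/\beta\le\lambda^{O(1)}$, we have $\ell=O(\sqrt{\log\lambda})$. Hence

$$\log n_0=48r^2B\ell\log(12r^2B)=o(\lambda). \tag{8}$$

By minimality, $r^\ell\le2^\ell rM/\beta$. Lemma 2 therefore uses $Mr^\ell\le M^2d^{o(1)}/\beta$ residues per point. □

**Corollary 1.** *In the setting of Theorem 1, let $w_k$ be the $k$-th smallest distance. The exact top-$k$ points are found by a second round that fetches only points with $s_H(x)\le w_k+4d^{-c}$. For independent uniform points on the sphere and any fixed hyperplane, this round fetches at most $k+O(nd^{1/2-c})$ points in expectation.*

*Proof.* The $k$-th smallest estimate is within $d^{-c}$ of $w_k$. Fetch every point whose estimate is at most $2d^{-c}$ above it. This includes the top $k$ and no point beyond $w_k+4d^{-c}$.

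For a point outside the top $k$, the value $w_k$ is the $k$-th smallest distance among the other points. Its own distance is independent of theirs and has density $O(\sqrt d)$. It therefore falls in the relevant interval with probability $O(d^{1/2-c})$. □

### 5.2 Complexity Analysis

Gaussian elimination decodes a group in time polynomial in $n_0$ and $d$, so a query takes $n^{1+o(1)}$ time. This does not improve on the arithmetic of MQH. The hidden constants are also far too large for existing datasets.

We can instead keep the codes and reduce the number of bits read. Fetching whole rows is then unnecessary, and Lemma 2 suffices.

**Theorem 2.** *Let $n\to\infty$ and $m\ge\log n$. Any $X\in\{0,1\}^{n\times m}$ can be stored with $o(nm)$ additional bits so that, for every $u\in\{0,1\}^m$, the integer vector $Xu$ is computed by reading $nm/(\log n)^{1-o(1)}$ bits in total. The positions read depend only on $u$.*

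*Proof.* Use (7), and let $\ell$ be largest with $r^\ell\le B/r$. For large $n$ we have $1\le\ell\le\sqrt{\log\lambda}$, so $2^\ell\le r$ and (8) holds. Also $r^\ell>B/r^2$ and $p\le4B$.

For each row and block, Lemma 2 adds $r^\ell\lceil\log p\rceil=o(B)$ bits. The number of bits read, per row and block, is

$$(2/r)^\ell B+\lceil\log p\rceil=O(r^3)=\lambda^{o(1)}.$$

There are at most $2m/B=m/\lambda^{1-o(1)}$ blocks. □

If $X$ holds hashing codes, the products $Xu$ and $X\mathbf 1$ give every collision number with $u$ exactly. Taking parities modulo $2$ instead gives a linear structure for $Xu$ over $\mathbb F_2$ with the same bounds.

### 5.3 Handling Updates

The index is linear in $X$ and needs no training. Replacing a point changes only the residues of its own group, by an amount computable from the old and new rows. In the setting of Theorem 1 this takes $n^{o(1)}$ time.

## 6 LOWER BOUNDS

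### 6.1 Filters

Let $Rf(q)$ be the average of $f$ over the unit vectors orthogonal to $q$. We use the Busemann intersection inequality [20, 21]: for $d\ge3$ and bounded measurable $f\ge0$ on the sphere, with the uniform probability measure,

$$\|Rf\|_d\le\|f\|_{d/(d-1)}. \tag{9}$$

Klartag and Regev [22] used the same transform for communication lower bounds. Write $\mathrm{kl}(a\|\beta)$ for the relative entropy, in bits, between Bernoulli laws of means $a$ and $\beta$.

**Theorem 3.** *For $d\ge3$, a filter with error rate $\epsilon$ and passing ratio $\beta<1-\epsilon$ has an index of $S\ge n(d-1)\,\mathrm{kl}(1-\epsilon\|\beta)$ bits.*

*Proof.* For a bounded probability density $f$, put $\mathrm{Ent}f=\int f\log f$, $g=Rf$ and $\theta=1-1/d$. Let $(x,q)$ be a uniform pair of orthogonal unit vectors. After weighting by $f(x)$, the vector $q$ has density $g$. Jensen's inequality, Hölder's inequality and (9) give

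$$\theta\,\mathrm{Ent}\,g-(1-\theta)\,\mathrm{Ent}f\le\log\mathbb E\left[f(x)^\theta g(q)^\theta\right]\le\log\left(\|R(f^\theta)\|_d\,\|g^\theta\|_{1/\theta}\right)\le0.$$

Thus $\mathrm{Ent}(Rf)\le\mathrm{Ent}f/(d-1)$.

Draw uniform points $x_1,\dots,x_n$, and let $J$ consist of the index and the coins. Compare two laws of $(J,q)$: one with $q$ uniform in $x_i^\perp$, and one with $q$ uniform and independent. If $f$ is the density of $x_i$ given $J$, their relative entropy is

$$\mathbb E\,\mathrm{Ent}(Rf)\le I(x_i;J)/(d-1).$$

Let $a_i$ and $\beta_i$ be the probabilities that point $i$ is selected under the two laws. Then $a_i\ge1-\epsilon$, and the $\beta_i$ average to $\beta$. Data processing gives $\mathrm{kl}(a_i\|\beta_i)\le I(x_i;J)/(d-1)$. Independence of the points gives $\sum_iI(x_i;J)\le S$. The claim follows because $\mathrm{kl}$ is jointly convex and increases in its first argument above $\beta$. □

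A filter that never errs thus needs $(d-1)\log(1/\beta)$ bits per point. Storing the points in a data-dependent order saves at most $\log n$ bits per point, since the order can be appended to the index.

### 6.2 Indexes That Use the Fetched Points

The next bounds are encoding arguments in the style of [8, 17].

**Theorem 4.** *Let $\beta\le1/2$. Suppose a deterministic scheme with an $S$-bit index returns all distances with error below $1/(2d)$, for every dataset in the unit ball and every hyperplane, after at most $\beta n$ adaptive fetches. Then*

$$S\ge\frac n2\min\left\{d,\left\lfloor\frac1{2\beta}\right\rfloor\right\}.$$

*If $n\le d/2$, then also $S\ge n(d/4-1)$.*

*Proof.* Use the rows of $X/\sqrt d$ as data, with $X\in\{0,1\}^{n\times d}$. For nonzero $u\in\{0,1\}^d$, the distances to $u^\perp$ are $(Xu)_z/(\sqrt d\,\|u\|)$. Since $\sqrt d\,\|u\|\le d$, the answers determine $Xu$. Let $u=0$ fetch nothing.

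Let $h$ be the minimum in the statement. The queries $e_1,\dots,e_h$ together fetch at most $n/2$ rows. Describe $X$ by the index, these rows in order of first access, and the first remaining rows until $\lfloor n/2\rfloor$ are listed. Add the last $d-h$ entries of each other row. Simulating the queries recovers $X$, so $S\ge h\lceil n/2\rceil$.

Now let $n\le d/2$. For each $X$, some set $T$ with $|T|\le n/2$ is the fetched set of at least $2^{d-n}\ge2^{d/2}$ queries. From the index, $T$ and the rows in $T$, we can answer every query whose execution stays within $T$.

An affine subspace of dimension $\rho$ contains at most $2^\rho$ binary vectors. So these queries span dimension at least $d/2$, and each row outside $T$ has at most $2^{d/2}$ possibilities. Counting gives $2^{nd}\le2^{S+n+3nd/4}$. □

### 6.3 The Case of Polynomially Many Points

Extending the second bound to all polynomial $n$ meets a known obstacle.

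**Corollary 2.** *Suppose that for some constant $t$ there are $(t,M)$-codes with $|\Omega|\le M^{O(1)}$. Then for all constants $\beta,\delta\in(0,1)$ there is $C'$ with the following property. For large $m$ and $n\ge m^{C'}$, an index of $\delta nm$ bits and $\beta n$ fetched rows suffice to compute $Xu$ for all binary $X$ and $u$.*

*Proof.* Apply Lemma 6 with $U=1$ and $r=\lceil6/\beta\rceil$. It uses $O(mr\log^2B/B)$ bits per row, which is below $\delta m/4$ for a large constant $B$. By (3), $n_0=m^{O(1)}$. For large $C'$, the padding and the shared tables fit within the budget. □

An $\Omega(nm)$ bound for this problem, with one constant for all polynomial $n$, would therefore prove that these constant-query binary locally decodable codes have superpolynomial length. To our knowledge that is open for $t\ge3$. See [13] for background and [23] for recent short constructions.

## 7 CONCLUSION

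Filters for P2HNNS need $\Omega(d)$ bits per point at any constant error rate $\epsilon$ and constant passing ratio below $1-\epsilon$. For $\log n\le d\le(\log n)^{O(1)}$, parities across points reduce this by a polynomial factor, deterministically and with $o(n)$ fetches for the distance estimates. Near $d=\log n$, the resulting tradeoff for computing all distances is tight up to $d^{o(1)}$ among deterministic schemes. We leave open whether $\sqrt{\log n}$ in Theorem 1(a) can be replaced by $\log n$, and whether finding only the nearest point admits a still smaller index.
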